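# Resolvent Flows for Convex Functionals from a Single Cauchy Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Kuwae's theorem on proper lower semicontinuous functions that satisfy his weak $p$-uniform $\lambda$-convexity condition on a complete metric space. The theorem says that the resolvent exists uniquely (for small times if $\lambda<0$), and that for $\lambda\ge0$ it converges to a minimizer if it is bounded along a sequence of times tending to infinity. We obtain both assertions from one Cauchy estimate for increasing families of functions. As an application, we shorten the construction of $p$-harmonic maps ($p\ge2$) into complete $p$-uniformly convex Busemann spaces, assuming a bounded resolvent flow or a Poincaré type inequality.

**Keywords:** $p$-uniformly convex space; $p$-uniformly $\lambda$-convex function; resolvent; Cheeger type Sobolev space; $p$-harmonic map

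**MSC:** Primary 53C23; Secondary 49J27, 58E20

## 1 Introduction

Let $E$ be a proper lower semicontinuous function on a complete metric space $(H,d)$. Its *resolvent* $J_\tau(x)$ is the minimizer of
$$y\mapsto E(y)+\frac1{p\tau^{p-1}}\,d^p(x,y).$$
For convex $E$ on a complete CAT(0)-space and $p=2$, Jost [4, Theorem 3.1.1] showed that $J_\tau(x)$ converges to a minimizer of $E$ as $\tau\to\infty$, provided it is bounded along some sequence $\tau_n\to\infty$. In that setting the limit is the minimizer nearest to $x$ (see [2, Theorem 1.1]). Kuwae [5, Proposition 3.26 and Theorem 3.46] proved existence and convergence of the resolvent under a much weaker convexity condition. His condition also applies on $p$-uniformly convex spaces and on $L^p$-Wasserstein spaces over them.

The proofs of Jost and Kuwae have three stages. A first Cauchy argument constructs $J_\tau(x)$. Comparison of resolvents at different times then shows that $d(x,J_\tau(x))$ and $E(J_\tau(x))$ are monotone in $\tau$. A second Cauchy argument, based on this monotonicity, gives the limit. In CAT(0)-spaces, Sipoş [9, Lemma 5.1 and Theorem 5.3] handles the last two stages with a Pythagorean inequality between two resolvents, which he derives from joint firm nonexpansiveness; see also Bačák–Reich [2, Section 3].

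We show that the first stage already proves convergence. When $\inf E$ is finite, $J_\tau(x)$ also minimizes
$$f_\tau=d^p(x,\cdot)+p\tau^{p-1}(E-\inf E).$$
These functions visibly increase with $\tau$, and for $\lambda\ge0$ they have a common modulus of convexity. The usual proof that a minimizing sequence is Cauchy works for such a family just as it does for a single function (Lemma 3.1). A constant family gives the resolvent (Theorem 3.5), and the family above gives its limit (Theorem 3.6).

Thus the monotonicity lemma and the second Cauchy argument disappear. The same step shows that the limit minimizes $E$ and is the minimizer nearest to $x$. The lower bound on $E(J_{\tau_n}(x))$ assumed in [5] is not needed. The case $\lambda>0$ follows without the slopes and resolvent estimates used for [5, Corollary 3.40].

The ingredients are classical, and our contribution is the reduction of both theorems to one lemma. The rescaling that defines $f_\tau$ is used by Attouch [1], together with variational convergence and compactness, to select minimizers. Lemma 3.1 is a version for functions of the familiar nearest point argument for nested convex sets (see, for example, [8, Proposition 2.8]). The lower bound in Proposition 3.3 follows the idea of [5, Proposition 3.24], attributed there to Yokota; see also Mayer [6].

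Section 2 states the convexity assumption. Section 3 contains the whole proof and quotes no other result. Section 4 treats $p$-harmonic maps, using basic facts on Sobolev spaces due to Cheeger [3] and Ohta [7].

## 2 $p$-uniform convexity

Fix $p\in]1,+\infty[$, $k>0$ and $\lambda\in\mathbb R$. Put $q:=p/(p-1)$ and $\lambda^-:=\max\{-\lambda,0\}$. Geodesics are minimal and have constant speed on $[0,1]$.

**Definition 2.1** ($p$-uniformly convex space). A geodesic space $(Y,d_Y)$ is *$p$-uniformly convex with parameter $k$* if
$$d_Y^p(x,\gamma_t)\le(1-t)d_Y^p(x,\gamma_0)+t\,d_Y^p(x,\gamma_1)-\frac k2t(1-t)d_Y^p(\gamma_0,\gamma_1)\tag{2.2}$$
for every $x\in Y$, every geodesic $\gamma$ and every $t\in[0,1]$.

Let $(H,d)$ be a complete metric space, not necessarily geodesic. Let $E:H\to]-\infty,+\infty]$ be lower semicontinuous, with $D(E):=\{E<+\infty\}\neq\emptyset$. We write
$$F_{\varepsilon,x}:=E+\varepsilon\,d^p(x,\cdot),\qquad \varepsilon_\tau:=\frac1{p\tau^{p-1}}.$$
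Call $\varepsilon\ge0$ *admissible* if $k\varepsilon+\lambda>0$. Then $\varepsilon_\tau$ is admissible exactly when $0<\tau<(k/p\lambda^-)^{q-1}$, the upper bound being $+\infty$ for $\lambda\ge0$. In this notation, [5, Assumption 3.21] reads as follows.

**Assumption 2.3.** For all $x\in H$ and $y,z\in D(E)$ there is a curve $\gamma:[0,1]\to H$ from $y$ to $z$ such that
$$F_{\varepsilon,x}(\gamma_t)\le(1-t)F_{\varepsilon,x}(y)+tF_{\varepsilon,x}(z)-\frac{k\varepsilon+\lambda}2\,t(1-t)\,d^p(y,z)\tag{2.4}$$
for all $t\in[0,1]$ and all admissible $\varepsilon>0$. When $x=y$, the curve also satisfies $d(y,\gamma_t)\le t\,d(y,z)$.

**Remark 2.5.**

(1) If $\lambda>0$, letting $\varepsilon\downarrow0$ gives (2.4) for $\varepsilon=0$. Hence (2.4) holds for every admissible $\varepsilon$.

(2) A geodesically convex function on a $p$-uniformly convex space satisfies Assumption 2.3 with $\lambda=0$. For examples on Wasserstein spaces, see [5, Section 4].

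## 3 Resolvent flows for convex functions

### 3.1 Increasing families

**Lemma 3.1** (Cauchy estimate). *Let $f_\tau:H\to]-\infty,+\infty]$, $\tau>0$, be lower semicontinuous functions, non-decreasing in $\tau$. Suppose that the numbers $m_\tau:=\inf f_\tau$ and $m:=\lim_{\tau\to\infty}m_\tau$ are finite, and that for some $c>0$*
$$c\,d^p(y,z)\le f_\tau(y)+f_\tau(z)-2m_\tau\qquad(y,z\in H,\ \tau>0).\tag{3.2}$$
*Then $f:=\sup_\tau f_\tau$ has a unique minimizer $\bar x$, and $f(\bar x)=m$. Moreover, $y_\tau\to\bar x$ as $\tau\to\infty$ whenever $f_\tau(y_\tau)\to m$.*

*Proof.* Take any points $y_\tau$ with $f_\tau(y_\tau)\to m$; they exist because $m_\tau\to m$. For $\sigma\le\tau$, inequality (3.2) for $f_\sigma$ and the bound $f_\sigma\le f_\tau$ give
$$c\,d^p(y_\sigma,y_\tau)\le f_\sigma(y_\sigma)+f_\tau(y_\tau)-2m_\sigma\longrightarrow0\qquad(\sigma,\tau\to\infty).$$
So $y_\tau$ converges to some $\bar x$. For each $\sigma$,
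$$f_\sigma(\bar x)\le\varliminf_{\tau\to\infty}f_\sigma(y_\tau)\le\lim_{\tau\to\infty}f_\tau(y_\tau)=m.$$
Thus $f(\bar x)\le m\le\inf f$. Letting $\tau\to\infty$ in (3.2) shows that $f$ has no other minimizer. □

### 3.2 Resolvents

**Proposition 3.3** (Coercivity). *Suppose Assumption 2.3 holds. For $x\in H$ and admissible $\varepsilon$, the infimum of $F_{\varepsilon,x}$ is finite, and*
$$\frac{k\varepsilon+\lambda}4\,d^p(y,z)\le F_{\varepsilon,x}(y)+F_{\varepsilon,x}(z)-2\inf F_{\varepsilon,x}\qquad(y,z\in H).\tag{3.4}$$

*Proof.* Put $\kappa:=(k\varepsilon+\lambda)/2>0$ and fix $o\in D(E)$. By lower semicontinuity, $E\ge E(o)-1$ on an open ball of some radius $r>0$ about $o$. Given $y\in D(E)$, set $s:=d(o,y)$ and $t:=r/(r+s)$. The curve from $o$ to $y$ that Assumption 2.3 provides for $F_{\varepsilon,o}$ has $d(o,\gamma_t)\le ts<r$. Hence
$$E(o)-1\le F_{\varepsilon,o}(\gamma_t)\le(1-t)E(o)+t\big(E(y)+\varepsilon s^p\big)-\kappa t(1-t)s^p.$$
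Dividing by $t$ and using $d(x,y)\ge|s-d(x,o)|$, we get
$$F_{\varepsilon,x}(y)\ge E(o)-1-\frac sr+\frac{\kappa s^{p+1}}{r+s}+\varepsilon\big(|s-d(x,o)|^p-s^p\big).$$
The right-hand side is continuous in $s\ge0$ and asymptotic to $\kappa s^p$ as $s\to\infty$, so it is bounded below.

For $y,z\in D(E)$, inequality (3.4) follows from (2.4) at $t=1/2$. For other pairs it is trivial. □

**Theorem 3.5** (Unique existence of the resolvent). *Suppose Assumption 2.3 holds. For $x\in H$ and admissible $\varepsilon$, the function $F_{\varepsilon,x}$ has a unique minimizer. In particular, for $0<\tau<(k/p\lambda^-)^{q-1}$ there is a unique minimizer $J_\tau(x)\in D(E)$ of $E+\frac1{p\tau^{p-1}}d^p(x,\cdot)$.*

*Proof.* By Proposition 3.3, Lemma 3.1 applies to the constant family $F_{\varepsilon,x}$. □

**Theorem 3.6** (The minimizer as the limit of the resolvent flow). *Suppose Assumption 2.3 holds with $\lambda\ge0$. Let $x\in H$, and assume that $R:=\sup_n d(x,J_{\tau_n}(x))<\infty$ for some sequence $\tau_n\to\infty$. Then $E$ is bounded below and attains its minimum. Among its minimizers there is a unique point $\bar x$ nearest to $x$, and*
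$$\lim_{\tau\to\infty}d(J_\tau(x),\bar x)=0,\qquad\lim_{\tau\to\infty}E(J_\tau(x))=E(\bar x).$$

*Proof.* Write $u_\tau:=J_\tau(x)$ and $e:=\inf E$. Since $E(u_\tau)\le E(y)+\varepsilon_\tau d^p(x,y)$ for every $y$, we have $E(u_\tau)\to e$. Also $E(u_{\tau_n})\ge\inf F_{1,x}-R^p$, so $e$ is finite. Set
$$f_\tau:=\frac{F_{\varepsilon_\tau,x}-e}{\varepsilon_\tau}=d^p(x,\cdot)+p\tau^{p-1}(E-e).$$
This family is non-decreasing in $\tau$. Dividing (3.4) by $\varepsilon_\tau$ gives (3.2) with $c=k/4$, because $\lambda\ge0$. For each fixed $\tau$,
$$0\le f_\tau(u_\tau)=\inf f_\tau\le\varliminf_{n\to\infty}f_\tau(u_{\tau_n})\le R^p.$$
By Lemma 3.1, $u_\tau$ converges to the unique minimizer $\bar x$ of
$$\sup_\tau f_\tau=\begin{cases}d^p(x,\cdot)&\text{on }\{E=e\},\\+\infty&\text{elsewhere,}\end{cases}$$
and this function is finite at $\bar x$. All the assertions follow. □

**Corollary 3.7.** *Suppose Assumption 2.3 holds with $\lambda\ge0$.*

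*(1) If $E$ has a minimizer, then for every $x$ the flow $J_\tau(x)$ is bounded and converges to the minimizer nearest to $x$. Otherwise $d(x,J_\tau(x))\to\infty$ for every $x$.*

*(2) If $\lambda>0$, then $E$ has exactly one minimizer, and $J_\tau(x)$ converges to it for every $x$.*

*Proof.* If $z$ minimizes $E$, then $F_{\varepsilon_\tau,x}(J_\tau(x))\le F_{\varepsilon_\tau,x}(z)$ gives $d(x,J_\tau(x))\le d(x,z)$. So (1) follows from Theorem 3.6 and its contrapositive. For (2), apply Theorem 3.5 with the admissible value $\varepsilon=0$, and then (1). □

## 4 Cheeger type Sobolev spaces and $p$-harmonic maps

In [5, Theorem 5.22], the boundary condition is preserved in the limit by a cut-off construction based on [7]. That construction is used for the resolvent and again for its limit. We show instead that the energy with the boundary condition imposed is lower semicontinuous on $L^p$, so that Section 3 applies directly.

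### 4.1 Upper gradients and Sobolev spaces

Let $X$ be a metric space with a Borel regular measure $\mathfrak m$ that is finite and positive on balls, and let $U\subset X$ be open. Let $p\ge2$, and let $(Y,d_Y)$ be a complete $p$-uniformly convex space with parameter $k$. We assume that $Y$ is a *Busemann space*: $t\mapsto d_Y(\gamma_t,\eta_t)$ is convex for any two geodesics $\gamma,\eta$. Every complete CAT(0)-space qualifies for a suitable $k$ (see [5, Example 2.9]).

Fix $o\in Y$. Let $L^p(U,Y)$ be the space of classes of measurable maps $u:U\to Y$ with $d_Y(u,o)\in L^p(U)$. As usual, measurable maps are taken to have essentially separable range. This space is complete for $d_{L^p}(u,v):=\|d_Y(u,v)\|_p$.

For $u_0,u_1\in L^p(U,Y)$, let $u_t$ denote the pointwise geodesic interpolation. It is a geodesic of $L^p(U,Y)$, and integration shows that it satisfies (2.2) for $d_{L^p}$.

**Definition 4.1** (Cheeger type energy). A Borel function $g\ge0$ is an *upper gradient* of $u$ if $d_Y(u(c(0)),u(c(\ell)))\le\int_0^\ell g(c(s))\,ds$ for every unit speed curve $c:[0,\ell]\to U$. Put
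$$\mathsf{Ch}(u):=\inf\varliminf_{i\to\infty}\|g_i\|_p^p,\qquad H^{1,p}(U,Y):=\{u\in L^p(U,Y)\mid\mathsf{Ch}(u)<\infty\}.$$
The infimum runs over all sequences $u_i\to u$ in $L^p(U,Y)$ and upper gradients $g_i$ of $u_i$. An $L^p$-limit of such $g_i$ is a *generalized upper gradient* of $u$.

We use the following published facts.

- **(S1)** $\mathsf{Ch}$ is lower semicontinuous on $L^p(U,Y)$ [7, Theorem 2.8].
- **(S2)** Each $u\in H^{1,p}(U,Y)$ has a unique generalized upper gradient $g_u$ with $\mathsf{Ch}(u)=\|g_u\|_p^p$. For $u_0,u_1\in H^{1,p}(U,Y)$ one has $\mathsf{Ch}(u_t)\le\|(1-t)g_{u_0}+tg_{u_1}\|_p^p$ [7, Lemma 3.1 and Theorem 3.2].
- **(S3)** $H^{1,p}(U):=H^{1,p}(U,\mathbb R)$, with $o=0$, is a Banach space with norm $\|f\|_p+\|g_f\|_p$, and it is stable under $f\mapsto f^+$. For $a,b\in\mathbb R$ one has $g_{af+bh}\le|a|g_f+|b|g_h$ and $g_{f^+}=\mathbf 1_{\{f>0\}}g_f$ almost everywhere [3, Section 2].

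The sum of upper gradients of two maps is an upper gradient of their distance. Therefore
$$\mathsf{Ch}(d_Y(u,v))^{1/p}\le\mathsf{Ch}(u)^{1/p}+\mathsf{Ch}(v)^{1/p}.\tag{4.2}$$
Let $H^{1,p}_0(U)$ be the closure in $H^{1,p}(U)$ of the subspace of functions whose support, taken in $X$, lies in $U$. For $\phi\in H^{1,p}(U,Y)$, set
$$H^{1,p}_\phi:=\{u\in H^{1,p}(U,Y)\mid d_Y(u,\phi)\in H^{1,p}_0(U)\}.$$
A map $u\in H^{1,p}(U,Y)$ is *$p$-harmonic* if it minimizes $\mathsf{Ch}$ on $H^{1,p}_u$.

### 4.2 The initial boundary value problem

The next lemma combines the standard use of Mazur's lemma with a truncation. For a constant sequence it reduces to [5, Lemma 5.18].

**Lemma 4.3** (Zero boundary values). *Let $h_n\in H^{1,p}_0(U)$ be bounded in $H^{1,p}(U)$, with $h_n\to h$ in $L^p(U)$. If $f\in H^{1,p}(U)$ and $0\le f\le h$, then $f\in H^{1,p}_0(U)$.*

*Proof.* Changing $h_n$ by at most $1/n$ in norm, we may assume that its support lies in $U$. A subsequence of $(g_{h_n})$ converges weakly in $L^p$, so by Mazur's lemma suitable convex combinations of its tails converge strongly. Replace the $h_n$ by the corresponding convex combinations and pass to a further subsequence. By (S3), we may then assume that $h_n\to h$ a.e. and that $g_{h_n}\le G$ for a fixed $G\in L^p(U)$.

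Put $r_n:=(f-2h_n^+)^+$ and $A_n:=\{f>2h_n^+\}$. By (S3),
$$0\le r_n\le\mathbf 1_{A_n}f,\qquad g_{r_n}\le\mathbf 1_{A_n}(g_f+2G).$$
We have $\mathbf 1_{A_n}\to0$ a.e., since $A_n\subset\{f>0\}$ and $2h_n^+\to2h>f$ a.e. on that set. Dominated convergence gives $r_n\to0$ in $H^{1,p}(U)$. Thus $f$ is the limit of the functions $f-r_n=\min\{f,2h_n^+\}$, whose supports lie in $U$. □

**Theorem 4.4** ($p$-harmonic maps). *Let $p\ge2$, $U$ and $Y$ be as in Section 4.1. Take $\phi\in H^{1,p}(U,Y)$ and $w\in L^p(U,Y)$.*

*(1) For each $\tau>0$, the function $\mathsf{Ch}+\frac1{p\tau^{p-1}}d_{L^p}^p(w,\cdot)$ has a unique minimizer $J_\tau(w)$ in $H^{1,p}_\phi$.*

*(2) Suppose $d_{L^p}(w,J_{\tau_n}(w))$ is bounded for some $\tau_n\to\infty$. Then there is a $p$-harmonic map $\bar u\in H^{1,p}_\phi$ such that $J_\tau(w)\to\bar u$ and $g_{J_\tau(w)}\to g_{\bar u}$ in $L^p$ as $\tau\to\infty$.*

*(3) The hypothesis of (2) holds if there is a non-decreasing $\psi:[0,\infty[\to[0,\infty[$ with $\|f\|_p\le\psi(\mathsf{Ch}(f))$ for all $f\in H^{1,p}_0(U)$.*

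*Proof.* On $H:=L^p(U,Y)$, let $E:=\mathsf{Ch}$ on $H^{1,p}_\phi$ and $E:=+\infty$ elsewhere. It is proper since $\phi\in D(E)$.

Suppose $v_n\to v$ in $H$ with $E(v_n)$ bounded. By (S1), $\mathsf{Ch}(v)\le\varliminf_nE(v_n)$. By (4.2), Lemma 4.3 applies to $h_n=d_Y(v_n,\phi)$ and $f=h=d_Y(v,\phi)$, and gives $v\in H^{1,p}_\phi$. So $E$ is lower semicontinuous.

For $u_0,u_1\in H^{1,p}_\phi$ we have $d_Y(u_t,\phi)\le d_Y(u_0,\phi)+d_Y(u_1,\phi)$. Hence $u_t\in H^{1,p}_\phi$ by (S2), (4.2) and Lemma 4.3, and (S2) gives $E(u_t)\le(1-t)E(u_0)+tE(u_1)$. Together with (2.2), this is Assumption 2.3 with $\lambda=0$.

(1): This is Theorem 3.5.

(2): By Theorem 3.6, $J_\tau(w)$ converges in $L^p$ to a minimizer $\bar u$ of $E$, and $\mathsf{Ch}(J_\tau(w))\to\mathsf{Ch}(\bar u)$. The triangle inequality and Lemma 4.3 give $H^{1,p}_{\bar u}=H^{1,p}_\phi$, so $\bar u$ is $p$-harmonic. The midpoint of $J_\tau(w)$ and $\bar u$ lies in $H^{1,p}_\phi$, so (S2) yields $\|\frac12(g_{J_\tau(w)}+g_{\bar u})\|_p^p\ge\mathsf{Ch}(\bar u)$. By Clarkson's inequality,
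$$\big\|\tfrac12(g_{J_\tau(w)}-g_{\bar u})\big\|_p^p\le\tfrac12\big(\mathsf{Ch}(J_\tau(w))-\mathsf{Ch}(\bar u)\big)\longrightarrow0.$$

(3): For $\tau\ge1$, comparison with $\phi$ gives $\mathsf{Ch}(J_\tau(w))\le M:=\mathsf{Ch}(\phi)+d_{L^p}^p(w,\phi)/p$. By (4.2), $d_{L^p}(J_\tau(w),\phi)\le\psi(2^pM)$. □

**Remark 4.5.** Theorem 4.4 recovers [5, Theorem 5.22(1)–(3)], without upper semicontinuity of $\psi$. Part (4) of that theorem asserts the conclusion of (2) for CAT(0) targets whenever $d_Y(w,\phi)$ is bounded near $\partial U$. As stated, it needs a further hypothesis.

Indeed, take $X=Y=\mathbb R$ with Lebesgue measure, $U=]0,\infty[$, $p=2$ and $w(s)=\phi(s)=(1-s)^+$. Then $H^{1,2}_\phi=\{u\in W^{1,2}(U)\mid u(0)=1\}$. The functions $(1-s/n)^+$ lie in this class and have energy $1/n$. No member has energy zero, so the class contains no harmonic map.
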